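\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\title{A Direct Proof of the Equivalence between Random Stopping Times in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shmaya and Solan proved that, under the usual conditions, every distribution stopping time
is equivalent to a unique randomized stopping time and to some mixed stopping time.
We give a short proof that does not use disintegration of measures.
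The two stopping times are written down simultaneously, as an infimum and a supremum over the rationals.
Their properties follow from a tautology that links the two formulas and from one comparison of expectations.
The filtration must contain the null sets, but need not be right continuous.
\end{abstract}

\noindent\textbf{Keywords:} Random stopping times, continuous time, Kuhn's Theorem, stopping games.

\section{Introduction}

A decision maker who observes a stochastic process and has to stop it may wish to use a lottery.
In continuous time such behavior has three standard descriptions.
A \emph{mixed} stopping time $\mu$ draws a number $r$ uniformly from $[0,1]$ and then follows a stopping time that depends on $r$
(Aumann, 1964; Baxter and Chacon, 1977).
A \emph{randomized} stopping time $\rho$ records the probability $\rho_t$ of having stopped by time $t$ (Touzi and Vieille, 2002).
A \emph{distribution} stopping time $\delta$ specifies only the joint law of the state of nature and the time of stopping.

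Shmaya and Solan (2014) proved that under the usual conditions the three descriptions are equivalent.
This is a version of Kuhn's Theorem, whose discrete-time counterpart is due to Solan, Tsirelson, and Vieille (2012).
Closely related correspondences appear in Baxter and Chacon (1977), Meyer (1978), El Karoui and Tan (2013),
and Beiglb\"ock, Cox, and Huesmann (2017, Theorem~3.8).

The proofs known to us have two stages.
The first produces from $\delta$ a process $\rho$ with nondecreasing right-continuous paths.
The second uses these path properties to invert $\rho$, and so obtains $\mu$.
For the first stage Shmaya and Solan invoke the disintegration theorem.
This moves the work elsewhere, since for a constant filtration the existence of $\rho$ amounts to the existence of the disintegration.
One can instead regularize by hand the densities $f_t$ of the measures $\delta(\,\cdot\times[0,t])$,
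as in the classical constructions of conditional distributions (Kallenberg, 2002, Theorem~6.3)
and of the increasing process of a measure (Dellacherie and Meyer, 1982, Chapter~VI; He, Wang, and Yan, 1992, Chapter~V).

In this paper we replace the two stages by one. With $q$ ranging over the rational times, set
\[ \mu:=\sup\{q\colon f_q<r\},\qquad \rho_t:=\inf\{f_q\colon q>t\}. \]
Whatever the numbers $f_q$ are, the statements $\mu\le t$ and $r\le\rho_t$ say the same thing:
no $q$ satisfies both $q>t$ and $f_q<r$.
Hence every path of $\rho$ is the distribution function of $r\mapsto\mu$.
There is no regularity of paths to verify, no set of bad paths to discard, and no lemma on generalized inverses to apply.
It remains to see that $\rho_t=f_t$ a.s., and for this it suffices to compare expectations.

The formula for $\rho$ is the one used in the classical constructions just cited,
and the relation between $\mu$ and $\rho$ is the familiar one between a quantile function and a distribution function.
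Our contribution is to define $\mu$ directly from the unregularized densities, as a last exit time,
so that this relation holds by definition and yields the path properties instead of requiring them.
We also avoid the other outside ingredient in the proof of Shmaya and Solan,
a joint measurability result of Solan, Tsirelson, and Vieille (2012, Proposition~1) that rests on vector-valued $L_2$ spaces.
One line of orthogonality takes its place.
The tools we use are Fubini's Theorem, elementary properties of densities and conditional expectations,
and the fact that a probability measure is determined by its values on a generating $\pi$-system.

Section~\ref{section:definitions} recalls the three concepts.
Section~\ref{section:equivalent} contains the theorem and its proof.
Sections~\ref{section:problems} and~\ref{section:games}, on which the proof does not depend,
recover the consequences for stopping problems and stopping games with bounded payoffs, again without disintegration.

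\section{Three Types of Random Stopping Times}
\label{section:definitions}

The definitions in this section are those of Shmaya and Solan (2014).
We write $\lambda$ for the Lebesgue measure on $I=[0,1]$, and $\calB$ and $\calB_T$ for the Borel $\sigma$-algebras of $I$ and $[0,T]$.

\subsection{On the Filtration}

Fix a complete probability space $(\Omega,\calF,P)$ and a filtration $(\calF_t)_{t\in[0,T]}$ such that
\emph{$\calF_0$ contains all $P$-null sets}.
This is one of the usual conditions, and we do not need the others.
A \emph{process} is a real $(\calF\otimes\calB_T)$-measurable function on $\Omega\times[0,T]$.
A \emph{pure stopping time} is a map $\sigma\colon\Omega\to[0,T]$ with $\{\sigma\le t\}\in\calF_t$ for all $t$.

\subsection{On Mixed and Randomized Stopping Times}

Mixed stopping times have been defined in two ways.

\begin{definition}\label{def:mixed}
Let $\mu\colon\Omega\times I\to[0,T]$ be measurable for the $(P\otimes\lambda)$-completion of $\calF\otimes\calB$.
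It is a \emph{mixed stopping time}
\begin{itemize}
\item[(a)] in the sense of Aumann, if $\mu(\cdot,r)$ is a pure stopping time for almost every $r$;
\item[(b)] in the sense of Baxter and Chacon, if $\{\mu\le t\}$ lies in the completion of $\calF_t\otimes\calB$ for every $t$.
\end{itemize}
\end{definition}

We will not have to compare the two senses.
The mixed stopping times that we construct satisfy both.
Of a given mixed stopping time we use only that, for each $t$,
\begin{equation}\label{eq:sections}
\{\omega\colon\mu(\omega,r)\le t\}\in\calF_t\quad\text{for almost every } r.
\end{equation}
This is immediate from (a), and follows from (b) by Fubini's Theorem.
Our results therefore hold under either definition.

\begin{definition}
An adapted process $\rho$ with values in $[0,1]$ is a \emph{randomized stopping time}
if its paths are nondecreasing and right continuous and end at $\rho_T=1$.
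\end{definition}

\subsection{On Distribution Stopping Times}

\begin{definition}
A probability measure $\delta$ on $\calF\otimes\calB_T$ is a \emph{distribution stopping time}
if its marginal on $\Omega$ is $P$ and there are $\calF_t$-measurable functions $f_t$, its \emph{densities}, such that
\begin{equation}\label{eq:density}
\delta(A\times[0,t])=\E[\one_A f_t],\qquad\forall A\in\calF,\ \forall t\in[0,T].
\end{equation}
\end{definition}

The measure determines each density up to a null set.
Conversely, the densities determine the measure, because the sets $A\times[0,t]$ form a $\pi$-system that generates $\calF\otimes\calB_T$.

For a randomized stopping time $\rho$, we denote by $\delta_\rho$ the distribution stopping time with densities $\rho_t$.
(Its existence is standard, and is also obtained in the proof of Corollary~\ref{cor:kuhn}.)
For a mixed stopping time $\mu$, we denote by $\delta_\mu$ the law of $(\omega,\mu(\omega,r))$ under $P\otimes\lambda$.

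\begin{lemma}\label{lem:mixed}
If $\mu$ is a mixed stopping time, then $\delta_\mu$ is a distribution stopping time with densities
$f_t(\omega)=\lambda(\{r\colon\mu(\omega,r)\le t\})$.
\end{lemma}

\begin{proof}
The marginal of $\delta_\mu$ on $\Omega$ is $P$, and \eqref{eq:density} is Fubini's Theorem.
The bounded function $h:=f_t-\E[f_t\mid\calF_t]$ is orthogonal to all bounded $\calF_t$-measurable functions.
By Fubini's Theorem and \eqref{eq:sections},
\[ \E[h^2]=\E[hf_t]=\int_0^1\E\bigl[h\,\one_{\{\mu(\cdot,r)\le t\}}\bigr]\,\rmd r=0. \]
Thus $f_t=\E[f_t\mid\calF_t]$ a.s., and $f_t$ is $\calF_t$-measurable.
\end{proof}

The measurability of such an average is Corollary~2 of Solan, Tsirelson, and Vieille (2012), who give two other proofs.
Testing adaptedness by orthogonality is a standard device; compare Beiglb\"ock, Cox, and Huesmann (2017, Theorem~3.8).

\section{Equivalence between the Three Types}
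\label{section:equivalent}

\begin{definition}
Two random stopping times, each of any of the three types, are \emph{equivalent}
if the same measure is attached to both,
where we attach $\delta_\mu$ to $\mu$, $\delta_\rho$ to $\rho$, and $\delta$ to itself.
\end{definition}

\begin{theorem}[Shmaya and Solan, 2014]\label{thm:main}
Suppose that $\calF_0$ contains all $P$-null sets, and let $\delta$ be a distribution stopping time.
There are a mixed stopping time $\mu$ and a randomized stopping time $\rho$ that are equivalent to $\delta$,
and $\rho$ is unique up to indistinguishability.
\end{theorem}

\begin{proof}
Take any $[0,1]$-valued versions $f_t$ of the densities of $\delta$.
Let $q$ range over the rationals in $[0,T]$, and define
\begin{equation}\label{eq:def}
\mu(\omega,r):=\sup\{q\colon f_q(\omega)<r\},\qquad
\rho_t(\omega):=\inf\{f_q(\omega)\colon q>t\},
\end{equation}
with $\sup\emptyset=0$ and $\inf\emptyset=1$.
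For all $\omega\in\Omega$, $r\in I$, and $t\in[0,T]$,
\begin{equation}\label{eq:key}
\mu(\omega,r)\le t\quad\Longleftrightarrow\quad r\le\rho_t(\omega),
\end{equation}
since each side says that no $q$ satisfies both $q>t$ and $f_q(\omega)<r$.

We claim that $\rho_t=f_t$ a.s., so that $\rho_t$ is $\calF_t$-measurable.
For $t=T$ both sides equal $1$ a.s.
For $t<T$, Eq.~\eqref{eq:density} gives $f_q\ge f_t$ a.s.\ for each $q>t$, hence $\rho_t\ge f_t$ a.s.
The claim follows because
\[ \E[\rho_t]\le\inf_{q>t}\E[f_q]=\inf_{q>t}\delta(\Omega\times[0,q])=\delta(\Omega\times[0,t])=\E[f_t]. \]

Now read \eqref{eq:key} with each of its three variables held fixed.
\begin{itemize}
\item For fixed $t$, it shows that $\{\mu\le t\}\in\calF_t\otimes\calB$. So $\mu$ is a mixed stopping time in sense (b).
\item For fixed $r$, it shows that $\mu(\cdot,r)$ is a pure stopping time, which is sense (a).
It also shows that $\{(\omega,t)\colon\rho_t(\omega)\ge r\}$ is the epigraph of $\mu(\cdot,r)$, so $\rho$ is jointly measurable.
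\item For fixed $\omega$, it shows that
\begin{equation}\label{eq:cdf}
\rho_t(\omega)=\lambda(\{r\colon\mu(\omega,r)\le t\}),\qquad\forall t\in[0,T].
\end{equation}
So every path of $\rho$ is the distribution function of a $[0,T]$-valued random variable, and $\rho$ is a randomized stopping time.
\end{itemize}
By the claim, $\delta$ has densities $\rho_t$. By \eqref{eq:cdf} and Fubini's Theorem, so does $\delta_\mu$.
Hence $\delta=\delta_\rho=\delta_\mu$.

Finally, let $\rho'$ be any randomized stopping time equivalent to $\delta$.
Outside one null set $\rho'_q=f_q$ for all $q$, and there $\rho'_t=\inf\{\rho'_q\colon q>t\}=\rho_t$ for all $t$.
\end{proof}

Kuhn's Theorem for stopping times follows.

\begin{corollary}\label{cor:kuhn}
Suppose that $\calF_0$ contains all $P$-null sets.
Each mixed stopping time has an equivalent randomized stopping time, unique up to indistinguishability.
Each randomized stopping time $\rho$ has an equivalent mixed stopping time $\mu$,
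which can be chosen so that \eqref{eq:cdf} holds for every $\omega$.
\end{corollary}

\begin{proof}
For the first statement apply Theorem~\ref{thm:main} to $\delta_\mu$, as Lemma~\ref{lem:mixed} permits.
For the second, take $f_q:=\rho_q$ in \eqref{eq:def}.
The infimum returns $\rho$ itself, so \eqref{eq:key} shows as before that $\mu$ is a mixed stopping time satisfying \eqref{eq:cdf}.
Thus $\delta_\mu$ has densities $\rho_t$; that is, $\delta_\rho$ exists and equals $\delta_\mu$.
\end{proof}

\begin{remark}
It matters that $\mu$ is the last time at which $f$ is below $r$, rather than the first time at which it reaches $r$.
With $\inf\{q\colon f_q(\omega)\ge r\}$ in place of $\mu$, relation \eqref{eq:key} can fail when $q\mapsto f_q(\omega)$ is not monotone.
An example is $f_0(\omega)=1$ and $f_q(\omega)=0$ for $0<q<T$.
With \eqref{eq:def} such states need no separate treatment.
\end{remark}

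\begin{remark}
The disintegration used by Shmaya and Solan is a by-product of the proof.
When $\calF_t=\calF$ for all $t$, any probability measure $\delta$ on $\calF\otimes\calB_T$ with marginal $P$ is a distribution stopping time.
By Fubini's Theorem, the laws of $\mu(\omega,\cdot)$ under $\lambda$ disintegrate $\delta=\delta_\mu$.
\end{remark}

\begin{remark}
The proofs apply verbatim to the time interval $[0,\infty]$.
For the interval $[0,\infty)$, where $\rho_T=1$ is replaced by $\lim_{t\to\infty}\rho_t=1$,
set $\calF_\infty:=\calF$ and regard $\delta$ as a measure with no mass at time $\infty$.
The process in \eqref{eq:def} then tends to $1$ outside a null set, on which we reset all the $f_q$ to $1$.
By \eqref{eq:key}, $\mu(\omega,r)$ is now finite whenever $r<1$, and we may put $\mu(\omega,1):=0$.
\end{remark}

\section{Equivalence and Payoffs in Stopping Problems}
\label{section:problems}

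In a stopping problem with a bounded payoff process $R$, the payoffs of the three types of random stopping times are
\begin{gather*}
\gamma(R;\mu):=\E_{P\otimes\lambda}\bigl[R_{\mu(\omega,r)}(\omega)\bigr],\qquad
\gamma(R;\rho):=\E\Bigl[\int_{[0,T]}R_t\,\rmd\rho_t\Bigr],\\
\gamma(R;\delta):=\int R\,\rmd\delta,
\end{gather*}
where $\rmd\rho$ gives mass $\rho_0$ to the point $0$.
The next result is Theorem~3 of Shmaya and Solan (2014).
We prove it by the usual change of variables (see, e.g., Gy\"ongy and \v{S}i\v{s}ka, 2008).

\begin{proposition}
Equivalent random stopping times have the same payoff for every bounded process $R$.
\end{proposition}

\begin{proof}
The definition of $\delta_\mu$ gives $\gamma(R;\mu)=\gamma(R;\delta_\mu)$ for every mixed stopping time $\mu$.
Given $\rho$, take $\mu$ as in Corollary~\ref{cor:kuhn}.
By \eqref{eq:cdf} the law of $\mu(\omega,\cdot)$ is $\rmd\rho(\omega)$, so by Fubini's Theorem
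$\gamma(R;\rho)=\gamma(R;\mu)=\gamma(R;\delta_\mu)=\gamma(R;\delta_\rho)$.
\end{proof}

\section{Equivalence and Payoffs in Stopping Games}
\label{section:games}

Consider a game in which each player $i=1,\dots,n$ chooses a time $t_i$,
and a given player receives $G(\omega,t_1,\dots,t_n)$, where $G$ is bounded and product measurable.
The two-player stopping game with bounded payoff processes $X$, $Y$, and $Z$ is the case
\[ G=X_{t_1}\one_{\{t_1<t_2\}}+Y_{t_2}\one_{\{t_1>t_2\}}+Z_{t_1}\one_{\{t_1=t_2\}}. \]
The players randomize independently.

\begin{proposition}
Let $\mu^1,\dots,\mu^n$ be mixed stopping times, and let $\rho^i$ be a randomized stopping time equivalent to $\mu^i$.
For every bounded product-measurable $G$,
\[
\E_{P\otimes\lambda^{\otimes n}}\bigl[G(\omega,\mu^1(\omega,r_1),\dots,\mu^n(\omega,r_n))\bigr]
=\E\Bigl[\int_{[0,T]^n}G\;\rmd\rho^1_{t_1}\cdots\rmd\rho^n_{t_n}\Bigr].
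\]
In particular, the payoff depends only on the equivalence classes of the players' stopping times.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:mixed}, for almost every $\omega$ the distribution function of $\mu^i(\omega,\cdot)$
agrees with $\rho^i(\omega)$ at $T$ and at all rational times, and hence everywhere.
For such $\omega$ the law of $(\mu^i(\omega,r_i))_{i\le n}$ under $\lambda^{\otimes n}$ is the product of the measures $\rmd\rho^i(\omega)$.
Fubini's Theorem completes the proof.
\end{proof}

\end{document}
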